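# Model-Free Anytime Contracts for AI Services

Claude

*Autonomous unpublished manuscript*

## Abstract

The client of an AI service cannot see which model answers its requests, may leave at any time, and knows neither the provider's models nor their costs. Existing anytime contracts address the first two features, but only against one known alternative router with known costs. We determine what a contract can guarantee without that knowledge. The obstacle is *stalling*: a provider with a hidden profit margin may fail on purpose in order to keep a client. We give a contract that pays the provider a share of its performance, where the share is an anytime-valid p-value. For an unknown set of models, every adaptive best response and every exit rule of duration at most $T$, the client obtains its target surplus up to an expected shortfall of $O(T^{2/3})$. A second tuning has regret $\tilde O(\sqrt T)$. We prove lower bounds of $\Omega(T^{2/3})$ and $\Omega(\sqrt T)$ for all contracts. They hold with two known models and one unknown cost, where knowing either the cost or the duration would give $O(\log T)$. Finally, a contract with no cap on its duration cannot achieve regret $O(T/\log^{1+a}T)$ for any $a>0$.

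## 1 Introduction

An organization that buys AI services pays for computation it cannot observe. The provider decides which model handles each request, and noisy evaluations make a cheap model hard to tell from an unlucky expensive one. The classical response to such moral hazard is to pay for performance [11].

Velasevic, Saig and Mazumdar [15] observed that this response can fail when the client may terminate on the basis of what it has seen. They introduced *anytime contracts*, whose incentives survive every exit rule in a given class, and found the minimum-budget one when the provider chooses between two known routers. Their contract depends on the output distributions and costs of both routers. They also give an audit that needs no distributions, but the payment attached to it still requires them [15, Appendix D.3].

A real client has much less information. It knows an advertised quality level and a list price. The provider may operate any number of models, may switch among them after every evaluation, and keeps its costs private.

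To see why private costs matter, suppose that the contract pays the list price for each success and that the provider's true cost is somewhat lower. Consider a client that leaves as soon as its task is solved, but starts a long project if the task remains unsolved for a month. The project is worth much more to the provider than one success, so the provider fails for a month. This incentive disappears if the contract leaves no margin, but the client does not know which price does that. Lowering the price too far is also costly, because the provider then stops working. A contract must therefore find the break-even price from the behavior of a provider who gains by hiding it.

**Contributions.** We show that this can be done, and we determine what it costs. The client's *loss* is the amount by which its surplus falls below the surplus that advertised service would give over the same period. *Regret* is the expected loss. *Shortfall* is the expected positive part of the loss, so that a discount on one history does not offset poor service on another.

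- **A model-free contract.** We construct a contract with nonnegative payments and shortfall $O(T^{2/3})$ (Theorem 1). It depends only on the target surplus and the cap $T$. The guarantee holds for every exit rule and every best response among all adaptive routers. We assume only that the target is attainable and that models which exceed it are not free. A second tuning has regret $\tilde O(\sqrt T)$ (Theorem 2).
- **Matching lower bounds.** Every contract has regret $\Omega(\sqrt T)$ and shortfall $\Omega(T^{2/3})$ (Theorems 3 and 4). This holds even if the output distributions are known and a single cost is known to lie in an arbitrarily short fixed interval.
- **The two uncertainties interact.** In that same setting, both measures are $O(\log T)$ if either the cost or the duration is known (Proposition 1).
- **A cap is necessary.** No single contract for all durations improves on linear regret by a factor of $\log^{1+a}T$ (Theorem 5).

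### 1.1 Related Work

**Contracts for AI delegation.** Saig, Einav and Talgam-Cohen [12] design cost-robust contracts for a fixed duration, and Saig et al. [13] study costly evaluation. Exit-rule uncertainty is due to [15], who already note that clients who leave upon success can break per-success pay. Their requirement is exact incentive compatibility against one alternative. Ours is an additive guarantee on the client's payoff against all routers and unknown models.

**Robust and dynamic contracts.** Carroll [4] considers one period and a principal who knows some of the agent's actions. If the known action has mean output $p$ and cost $c$, the best guarantee is $(\sqrt p-\sqrt c)^2$. Under our cost assumption, repetition gives the full surplus $p-c$ per step, up to a sublinear term.

Chassang [5] and Collina, Gupta and Roth [7] reproduce the performance of linear contracts under limited liability, and Braverman, Schneider and Weinberg [3] study a related auction problem. These works do not give guarantees that are uniform over exit rules outside the designer's control. Our baseline, an account funded by a deposit, is a standard device in dynamic contracting [8].

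The exponent $2/3$ also appears in learning linear contracts from myopic agents [17], where it comes from exploration. Guruganesh et al. [9] study horizon uncertainty against a no-regret learner. Our provider is fully forward-looking.

**Statistical contracts.** Bates et al. [2] and Chugg, Ghosh and Ramdas [6] use e-values and e-processes to deter agents of a bad type from entering. Here the provider's action is hidden and changes over time. Our payment process is a discrete Azéma–Yor process [1], a construction also used to calibrate running maxima of test martingales [14]. The identity in Lemma 1 comes from that literature. The incentive analysis and the lower bounds are, to our knowledge, new.

## 2 Problem Setting

A provider operates a finite set of models $\mathcal G$, which we call its *technology*. At step $t$ it privately selects $g_t\in\mathcal G$ and pays $c_{g_t}\ge0$. Both parties then observe a score $s_t\in[0,1]$, the monetary value of the response to the client. Given the past and $g_t$, the score has a finitely supported law $P_{g_t}$ with mean $p_{g_t}$. Routing that depends on i.i.d. prompts is covered by listing each map from prompts to models as a model.

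**Contracts and exit.** A contract pays $w_t=w(s_{1:t})\ge0$ if the relationship ends after step $t$. An exit rule $\tau$ decides when to stop, using the scores so far and finitely many coin flips. Each coin may be private or shown to the provider. Private coins model the provider's uncertainty about the client, and public coins model outside events that both parties see. We write $\mathcal T_T$ for the exit rules with $1\le\tau\le T$.

A router $\pi$ selects $g_t$ from everything the provider has seen. It is a *best response* to $(w,\tau)$ if it maximizes
$$U=\mathbb E_\pi\Big[w_\tau-\sum_{t\le\tau}c_{g_t}\Big].$$

**The client's objective.** The client has a target surplus of $k\in(0,1)$ per step. A service advertised at mean quality $s_0$ and list price $\ell$ corresponds to $k=s_0-\ell$. Define the cumulative performance and the loss by
$$Y_t=\sum_{i\le t}(s_i-k),\qquad L_t=w_t-Y_t .$$
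The client's surplus at exit is $k\tau-L_\tau$. The *regret* is $\mathbb E[L_\tau]$ and the *shortfall* is $\mathbb E[L_\tau^+]$.

**Admissible technologies.** A technology is *admissible with floor* $c_0>0$ if:

1. some model has $p_g>k$ and $p_g-c_g\ge k$;
2. every model with $p_g>k$ has $c_g\ge c_0$.

Models with $p_g\le k$ may be free. There is no other restriction on the models or their number.

## 3 Implications of private costs

We first examine the simplest case, which we call the *two-model setting*. The *null* model always scores $0$ and costs nothing. Model H scores $1$ with a known probability $p\in(0,1)$, and $0$ otherwise. Its cost $c$ lies in a known interval $[c_1,c_2]$ with $0<c_1<c_2<p$, and the target is $k=p-c_2$. All these technologies are admissible with floor $c_1$.

**Either uncertainty alone is cheap.** A *deposit contract* with fee $k'\in(0,1)$ keeps an account that starts at $1+\ln T/(8c_1)$ and changes by $s_t-k'$ at each step. The account is frozen when it first falls below $1$, and its balance is paid at exit.

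**Proposition 1.** *In the two-model setting, a deposit contract has shortfall $O(\log T)$ under every best response in each of the following cases:*

1. *$c$ is known, $k'=p-c$, and $\tau\in\mathcal T_T$ is arbitrary;*
2. *$c$ is unknown, $k'=k$, and $\tau=T$.*

**Together they break the natural contracts.** Let $\tau_t$ be the rule that leaves at the first success if it occurs within the first $t$ steps, and otherwise stays until $T$.

**Proposition 2.** *Fix $c<c_2$. Paying $c_2/p$ per success has regret $\Omega(T)$ under some rule $\tau_t$. So does the deposit contract with fee $k$.*

Proofs are in Appendix A. In both cases the provider earns a margin on future steps and stalls in order to collect it.

## 4 Low-Water-Mark Contracts

Our contract removes the margin gradually as poor performance accumulates. Let
$$I_t=\max_{0\le i\le t}(-Y_i)$$
be the depth of the lowest point that cumulative performance has reached. For parameters $R\ge1$ and $\varepsilon\in(0,1]$, put
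$$\varphi(x)=\frac1{1-\varepsilon+\varepsilon e^{x/R}},\qquad \alpha_t=\varphi(I_{t-1}).$$
The *low-water-mark contract* is
$$w_t=w_0+\sum_{i\le t}\alpha_i(s_i-k),\qquad w_0=1+R\big(1+\ln(1/\varepsilon)\big).\tag{1}$$
The provider initially keeps all performance in excess of the target. Each new low permanently reduces its share. The payment is nonnegative on every history (Lemma 1).

**Theorem 1 (Shortfall).** *Take $\varepsilon=1$ and $R=T^{2/3}$. For every admissible technology with floor $c_0$, every $\tau\in\mathcal T_T$ and every best response, we have $U\ge0$ and*
$$\mathbb E[L_\tau^+]\le\big(22+\ln(1/c_0)\big)\,T^{2/3}.$$

This contract does not need to know $c_0$. If only the mean loss matters, the client can do better.

**Theorem 2 (Regret).** *Let $T\ge3$, and take $\varepsilon=1/T$ and $R=13\sqrt{T(1+c_0^{-1}\ln T)}$. For every admissible technology with floor $c_0$, every $\tau\in\mathcal T_T$ and every best response, we have $U\ge0$ and*
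$$\mathbb E[L_\tau]\le5+R\big(1+2\ln T+\ln(1/c_0)\big).$$

Proofs are in Appendix B. Every technology has a break-even share $\theta$, below which no model earns a margin. The provider may stall until its share reaches $\theta$, which costs the client about $R$. From that point on, no exit rule can reward further stalling.

Honest bad luck may still push the share below $\theta$, but this costs the provider only about $T/R$. Letting the share collapse costs it about $R$. A best response therefore lets the share collapse with probability $O(T/R^2)$, and the shortfall is $O(R+T^2/R^2)$. Theorem 2 also uses the fact that the client receives a discount whenever the provider works at a reduced share. With $\varepsilon=1/T$, this discount pays for the risk of collapse.

**Statistical interpretation.** By Hoeffding's lemma, $E_t=1-\varepsilon+\varepsilon e^{-Y_t/R}$ is a test supermartingale for the hypothesis that every conditional mean score is at least $k+1/(8R)$. The share $\alpha_{t+1}=1/\max_{i\le t}E_i$ is its anytime-valid p-value. In [15], a test decides whether a fixed sum is paid. Here it sets the slope of future pay.

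**Quality at the list price.** Theorems 1 and 2 let the provider compensate for lower quality with a lower bill. Rescaling the contract controls quality and price separately.

**Corollary 1.** *Suppose the technology is admissible for $k=s_0-\ell$, some model has mean $s_0$ and cost at most $\ell$, and no model has a higher mean. There is a contract depending only on $s_0$, $\ell$ and $T$ such that, for every $\tau\in\mathcal T_T$ and every best response,*
$$\mathbb E\Big[\Big(s_0\tau-\sum_{t\le\tau}s_t\Big)^+\Big]=O(T^{4/5}),\qquad \mathbb E[w_\tau]\le\ell\,\mathbb E[\tau]+2T^{4/5}.$$

In the Bernoulli setting of [15], this bounds the expected number of requests that an adaptive provider sends to the cheaper model. We do not claim that the exponent $4/5$ is optimal.

## 5 The Price of Unknown Costs

Our lower bounds hold in the two-model setting, even if the provider breaks ties in the client's favor. Define
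$$\mathrm{Reg}_T(w)=\sup_{c\in[c_1,c_2]}\ \sup_{\tau\in\mathcal T_T}\ \min_{\text{best responses}}\mathbb E[L_\tau],$$
and define $\mathrm{Sh}_T(w)$ in the same way with $L_\tau^+$. The constants below depend only on $p$, $c_1$ and $c_2$.

**Theorem 3.** *Every contract satisfies $\mathrm{Reg}_T(w)=\Omega(\sqrt T)$.*

**Theorem 4.** *Every contract satisfies $\mathrm{Sh}_T(w)=\Omega(T^{2/3})$.*

Proofs are in Appendix C. The optimal shortfall is thus $\Theta(T^{2/3})$ and the optimal regret is $\tilde\Theta(\sqrt T)$. One unknown cost already forces the same exponents as an entirely unknown technology.

The proof of Theorem 4 shows that the trade-off in Section 4 is unavoidable. A contract with shortfall $B$ must withdraw the margin within $O(B)$ failures. For a typical cost, it therefore overshoots the break-even point by order $1/B$ per step, which is worth order $T/B$ to the provider. We construct an exit rule that turns this overshoot into a loss of order $T$ with probability of order $T/B^2$.

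**Contracts without a cap.** In online learning, an unknown horizon can usually be handled by restarting with doubled parameters. Here a restart is itself a reward that the provider can stall for. The next theorem shows that no other method gives a polynomial saving either.

**Theorem 5.** *Every contract $w$ defined on all finite histories satisfies*
$$\sum_{j\ge0}2^{-j}\,\mathrm{Reg}_{2^j}(w)=\infty .$$
*In particular, $\mathrm{Reg}_T(w)$ is not $O(T/\log^{1+a}T)$ for any $a>0$.*

The proof is in Appendix C.4.

## 6 Conclusion & limitations

A client that knows only an attainable target can secure it, up to a sublinear loss, against a fully adaptive provider and under any exit rule. We have determined the optimal shortfall up to a constant factor and the optimal regret up to logarithmic factors. Both rates require a maximum term to be written into the contract.

The results assume a risk-neutral provider, a technology that does not change over time, and settlement at exit. The provider best responds to the actual exit rule, although it need not see the client's private coins. The lower bounds concern contracts that are functions of the score history, as in [15], and do not treat menus or renegotiation. Theorem 4 uses exit rules with public coins. The factor $\log^{3/2}T$ between Theorems 2 and 3 remains open.

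---

# Supplementary Materials

We use two standard consequences of Hoeffding's lemma and Ville's inequality [10, 16]. Let $X_1,X_2,\dots$ be adapted, with each $X_t$ lying in an interval of length $1$ given the past, and let $y\ge0$.

- **(H1)** If every conditional mean is at least $d>0$, then $\mathbb P(\exists t:\sum_{i\le t}X_i\le-y)\le e^{-8dy}$.
- **(H2)** If every conditional mean is $0$, then $\mathbb P(\sum_{i\le T}X_i\ge y)\le e^{-2y^2/T}$.

## A Implications of private costs

In the two-model setting, let $N$ and $N_0$ be the expected numbers of calls to H and to the null model. Expected pay is $U+cN$ and the expected total score is $pN$. Hence
$$\mathbb E[L_\tau]=U+kN_0-(c_2-c)N.\tag{2}$$

The *value* of a history is the provider's optimal expected final payment minus its future costs. Values are nonnegative because the null model is free. We write $0^t$ for the history of $t$ failures.

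**Stalling.** Suppose the client leaves upon any success in the first $t$ steps and otherwise continues to $0^t$. Suppose also that the value of $0^t$ exceeds $w(0^i1)$ for every $i<t$. Then, by backward induction, the null model is strictly optimal at each of the first $t$ steps.

**Proof of Proposition 1.** In case 1, H has expected margin $0$ before the freeze and the null model has margin $-k'$. After the freeze their margins are $-c$ and $0$. Every best response therefore uses H until the freeze.

In case 2, H has margin $c_2-c\ge0$ before the freeze and the null model has margin $-k$. Couple all routers by drawing H's score at every step. Always using H gives the latest freeze on each sample path, so again every best response uses H until the freeze.

In both cases the account has drift at least $c_1$, so by (H1) it freezes with probability at most $1/T$. Since $k'\ge k$, the loss is at most the initial deposit up to the freeze. It grows by at most $1$ per step afterwards. The shortfall is thus at most $2+\ln T/(8c_1)$. ∎

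**Proof of Proposition 2.** For per-success pay, take $t=\lfloor T/2\rfloor$. The value of $0^t$ is $(c_2-c)(T-t)$, which exceeds $c_2/p$ for large $T$. The provider stalls, and (2) gives regret $kt$.

For the deposit contract, let $t=O(\log T)$ be the last time with $w(0^t)\ge1$. From $0^t$, always using H avoids the freeze with probability at least $p(1-e^{-8c_2(1-k)})$, by one success followed by (H1). The value of $0^t$ is therefore $\Omega(T)$, and the provider stalls.

With probability at least $1-p$, the next step freezes the account. The provider then uses the null model, and $L_T\ge kT$. On all other paths of a best response the loss is nonnegative. ∎

## B Low-Water-Mark Contracts

### B.1 Payments and incentives

**Lemma 1.** *On every history, $w_t\ge0$ and $L_t\le w_0+I_t$.*

*Proof.* Put $Z_t=Y_t+I_t\ge0$. If $I_i>I_{i-1}$ then $Z_i=0$, so $\varphi(I_{i-1})Z_i=\varphi(I_i)Z_i$ for every $i$. Substituting $s_i-k=(Z_i-Z_{i-1})-(I_i-I_{i-1})$ in (1) and telescoping gives
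$$w_t=w_0+\varphi(I_t)Z_t-\sum_{i\le t}\varphi(I_{i-1})(I_i-I_{i-1}).$$
Since $\varphi\le1$, we get $w_t\le w_0+Z_t$, which is the second claim.

The increments of $I$ are at most $1$ and $\varphi$ is decreasing, so the last sum is at most $1+\int_0^\infty\varphi$. This is at most $w_0$, because $\varphi(x)\le\min\{1,e^{-x/R}/\varepsilon\}$. ∎

Define the *break-even share*
$$\theta=\min_{g:\,p_g>k}\frac{c_g}{p_g-k}.$$
Let $g^*$ attain the minimum, and put $d^*=p_{g^*}-k$. Admissibility gives $c_0\le\theta\le1$ and $c_0\le d^*\le1$. Define $x^*\ge0$ by $\varphi(x^*)=\theta$. Then $x^*\le R\ln(1/(\varepsilon c_0))$.

Fix $\tau\in\mathcal T_T$, a best response $\pi$ and a number $b\ge0$. Write $d_t=p_{g_t}-k$, with positive and negative parts $d_t^\pm$, and set
$$\sigma=\tau\wedge\inf\{t\ge0:I_t\ge x^*-b\},\qquad \zeta=\tau\wedge\inf\{t:I_t>x^*+R+1\},$$
$$A=\{I_\tau>x^*+R+1\},\qquad D^\pm=\mathbb E_\pi\sum_{\sigma<t\le\zeta}d_t^\pm .$$
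Note that $\sigma\le\zeta$ and $I_\sigma\le(x^*-b+1)^+$. Let $\pi'$ follow $\pi$ through step $\sigma$ and use $g^*$ afterwards.

**Lemma 2.** *The following three bounds hold:*
$$\mathbb E_\pi\sum_{\sigma<t\le\zeta}\big[\alpha_td_t^--(\alpha_t-\theta)^+d_t^+\big]\le Td^*\,\mathbb E_{\pi'}\big(\theta-\varphi(I_\tau)\big)^+,\tag{3}$$
$$\mathbb P_{\pi'}(I_\tau-I_\sigma>y)\le e^{-8d^*y}\quad\text{for all }y\ge0,\tag{4}$$
$$\mathbb P_\pi(A)\le2D^-/R+e^{-R^2/(2T)}.\tag{5}$$
*Moreover, $U\ge0$ whenever $R\ge\sqrt T$.*

*Proof.* The event $\{t\le\tau\}$, the share $\alpha_t$ and the model $g_t$ are determined before $s_t$ is drawn. Every router therefore has utility $w_0+\mathbb E\sum_{t\le\tau}m_t$, where $m_t=\alpha_td_t-c_{g_t}$.

By the definition of $\theta$,
$$m_t\le(\alpha_t-\theta)^+d_t^+-\alpha_td_t^-.$$
In particular $m_t\le0$ for $\zeta<t\le\tau$, since then $\alpha_t<\theta$. Under $\pi'$, for $\sigma<t\le\tau$,
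$$m_t=(\alpha_t-\theta)d^*\ge-d^*\big(\theta-\varphi(I_\tau)\big)^+.$$
The two routers agree through step $\sigma$, so the optimality of $\pi$ gives (3).

If $I_\tau-I_\sigma>y$, then $Y_t-Y_\sigma<-y$ for some $t>\sigma$. Thus (H1) gives (4).

On $A$ we have $Y_\zeta=-I_\zeta$, so $Y_\sigma-Y_\zeta\ge I_\zeta-I_\sigma>R$. Hence either $\sum_{\sigma<t\le\zeta}d_t^-\ge R/2$ or $\sum_{\sigma<t\le\zeta}(p_{g_t}-s_t)\ge R/2$. Markov's inequality and (H2) give (5).

Finally, $|\varphi'|\le1/R$, so $\theta-\varphi(x)\le x/R$. A router that always uses $g^*$ has $\mathbb E[I_\tau]\le1/(8d^*)$ by (H1). Its utility is therefore at least $w_0-T/(8R)$, which is nonnegative when $R\ge\sqrt T$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Take $\varepsilon=1$ and $b=0$, so that $\varphi(x)=e^{-x/R}$. For $\sigma<t\le\zeta$ we have $x^*\le I_{t-1}\le x^*+2R$, and hence $\theta e^{-2}\le\alpha_t\le\theta$. The left side of (3) is at least $\theta e^{-2}D^-$.

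For the right side, use $(\theta-\varphi(x))^+\le\theta(x-x^*)^+/R$. By (4), $\mathbb E_{\pi'}(I_\tau-x^*)^+\le1+1/(8d^*)$. So the right side of (3) is at most $9\theta T/(8R)$, and
$$D^-\le\frac{9e^2}{8}\cdot\frac TR .$$
Since $e^{-R^2/(2T)}\le T/R^2$, (5) gives $\mathbb P_\pi(A)\le18T/R^2$. As $I_\tau\le T$, for every $R\ge1$ we obtain
$$\mathbb E_\pi[I_\tau]\le R\ln(1/c_0)+R+1+18T^2/R^2.\tag{6}$$
By Lemma 1, $L_\tau^+\le1+R+I_\tau$. Setting $R=T^{2/3}$ proves Theorem 1. ∎

For Corollary 1, let $v=T^{1/5}$. Pay $v$ times the contract (1) with $\varepsilon=1$, $R=T^{3/5}$ and target $s_0-\ell/v$. The best responses are those to (1) with all costs divided by $v$, and that technology is admissible for the new target with floor $c_0/v$.

The quality deficit is $\ell\tau/v-Y_\tau\le T^{4/5}+I_\tau$, and $\mathbb E[I_\tau]=O(T^{4/5})$ by (6). Since $d_t\le\ell/v$ and $0\le\alpha_t\le1$, expected pay is at most $v(1+R)+\ell\,\mathbb E[\tau]$. ∎

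### B.3 Proof of Theorem 2

Take $b=1+c_0^{-1}\ln T$, so that $R^2=169\,bT$. If $R>T$, Lemma 1 gives $L_\tau\le w_0+R$, which suffices. So assume $R\le T$. Then $R\ge b\ge1/d^*$.

Put $\psi(x)=\varepsilon e^{x/R}\varphi(x)\in(0,1]$ and $\psi^*=\psi(x^*)$. Direct computation gives
$$\varphi'=-\frac{\varphi\psi}R,\qquad 0\le(\ln\psi)'\le\frac1R,\qquad 1-\varphi\ge\psi-\varepsilon .\tag{7}$$

**The deviation loses little.** By (7), the right side of (3) is at most
$$\frac{Td^*\theta}{R}\int_{x^*}^\infty\psi(x)\,\mathbb P_{\pi'}(I_\tau>x)\,dx .$$
If $x^*>b$, then $I_\sigma\le x^*-c_0^{-1}\ln T$, and (4) bounds the integral by $T^{-8}/(8d^*)$. If $x^*\le b$, then $\sigma=0$. Using $\psi(x)\le e^{d^*x}/T$, (4) then bounds the integral by $1/(7d^*T)$. In both cases the right side of (3) is at most $\theta/R$.

**Bounds between $\sigma$ and $\zeta$.** For $\sigma<t\le\zeta$ we have $x^*-b\le I_{t-1}\le x^*+2R$. Since $b\le R$, (7) gives
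$$\alpha_t\ge\frac\theta{e^2},\qquad(\alpha_t-\theta)^+\le\frac{e\theta\psi^*b}R,\qquad1-\alpha_t\ge\frac{\psi^*}e-\frac1T .$$
Substituting the first two bounds in (3) yields
$$D^-\le\frac{e^3\psi^*b}{R}\,D^++\frac{e^2}R .\tag{8}$$

**Summing the loss.** We have $L_t-L_{t-1}=-(1-\alpha_t)(s_t-k)\le1$. Lemma 1, the third bound above and (5) give, respectively,
$$L_\sigma\le w_0+x^*+1,$$
$$\mathbb E[L_\zeta-L_\sigma]\le D^--\frac{\psi^*}eD^++1,$$
$$\mathbb E[L_\tau-L_\zeta]\le T\,\mathbb P_\pi(A)\le\frac{2T}RD^-+1.$$
Adding these, and using $R\le T$ and (8),
$$\mathbb E[L_\tau]\le w_0+x^*+3+\Big(\frac{3e^3}{169}-\frac1e\Big)\psi^*D^++\frac{3e^2}{169}.$$
Since $3e^4<169$, this is at most $w_0+x^*+4$. The bound $x^*\le R\ln(T/c_0)$ completes the proof. ∎

## C The Price of Unknown Costs

### C.1 Preliminaries

Put $\gamma=1-p/20$, $\eta=k(1-p)(1-\gamma)/2$ and $\Delta=c_2-c_1$. Raising $c_1$ can only decrease $\mathrm{Reg}_T$ and $\mathrm{Sh}_T$, so we may assume $\Delta\le\eta$.

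At cost $c_2$, (2) shows that the provider's utility under any exit rule is at most $\mathrm{Reg}_T(w)$. In particular $0\le\mathrm{Reg}_T(w)\le\mathrm{Sh}_T(w)$. Applying this to deterministic durations, for any $B\ge\mathrm{Reg}_T(w)$ we get
$$w(0^i)<\frac{B+1}p\quad(1\le i\le T),\qquad w(0^i1)<\frac{B+1}p\quad(0\le i<T).\tag{9}$$

Let $\mathsf{Stay}$ be the rule that continues until $T$, and let $V_t(c)$ be the value of $0^t$ under it. We define $V_t(c)$ for all real $c$. It is a maximum of affine functions of $c$ with slopes in $[-T,0]$, and $V_t\ge V_{t+1}\ge0$.

Call $(t,c)$ *live* if some optimal continuation from $0^t$ under $\mathsf{Stay}$ makes at least $\gamma T$ calls to H in expectation. Otherwise call it *dead*. We use two facts.

**(F1)** *If $(t,c)$ is live, then $V_t(c')\ge V_t(c)+\gamma T(c-c')$ for all $c'\le c$.*

This follows by using the same continuation at cost $c'$.

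**(F2)** *Let $c\in[c_1,c_2]$ and $t<T$. If $(t,c)$ or $(t+1,c)$ is dead, then every optimal continuation from $0^t$ under $\mathsf{Stay}$ has $\mathbb E[L_T\mid0^t]\ge\eta T-1$.*

Indeed, in either case its expected number $N$ of calls to H is at most $1+pT+(1-p)\gamma T$. Hence
$$\mathbb E[L_T\mid0^t]=V_t(c)+kT-(p-c)N\ge k(T-N)-\Delta T\ge\eta T-1 .$$

### C.2 Proof of Theorem 3

**Lemma 3.** *If $K>w(0^i1)$ for all $0\le i<T$, then*
$$\mathrm{Reg}_T(w)\ge\min\Big\{\eta T-1,\ \ k\Big\lfloor\frac{\gamma\Delta T}{2K}\Big\rfloor-\frac{2K}\gamma\Big\}.$$

*Proof.* Let $n=\lfloor\gamma\Delta T/(2K)\rfloor$. We may assume $n\ge1$ and $\mathrm{Reg}_T(w)<\eta T-1$. Put $c^{(t)}=c_2-tK/(\gamma T)$. We claim that $(t,c^{(t)})$ is live for every $t\le n$.

For $t=0$ this follows from (F2). Suppose it holds for some $t<n$. Then $t<T$, and (F1) gives $V_t(c^{(t+1)})\ge K$. Under $\tau_t$, a provider with cost $c^{(t+1)}$ therefore stalls until $0^t$. By (F2), the pair $(t+1,c^{(t+1)})$ must be live. This proves the claim.

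Since $c^{(n)}\ge c_1+\Delta/2$, (F1) gives $V_n(c_1)\ge\gamma\Delta T/2\ge K$. Consider the rule that leaves upon any success in the first $n$ steps. At $0^n$ it follows $\mathsf{Stay}$ with probability $\lambda=K/V_n(c_1)$, and otherwise stops.

At cost $c_1$ the value of $0^n$ is at least $K$, so the provider stalls. Thus $N_0\ge n$ and $N\le\lambda T\le2K/(\gamma\Delta)$. By (2), the regret is at least $kn-2K/\gamma$. ∎

To prove Theorem 3, let $B=\mathrm{Reg}_T(w)$ and take $K=(B+1)/p$, as (9) permits. Lemma 3 gives either $B\ge\eta T-1$ or
$$2K\big(B+k+2K/\gamma\big)\ge k\gamma\Delta T.$$
In both cases $B=\Omega(\sqrt T)$. ∎

### C.3 Proof of Theorem 4

Let $B=\mathrm{Sh}_T(w)$. We may assume that $T$ is large and $B\le T^{2/3}$. Put
$$K=(B+1)/p,\qquad n=\lfloor2B/k\rfloor+1,\qquad J=[c_1+\Delta/2,\ c_2].$$
We will construct a cost and an exit rule with shortfall $\Omega(\min\{T,T^2/(nK)\})$. Since $nK=O((B+1)^2)$, this proves the theorem.

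**Step 1: the margin is withdrawn within $n$ failures.** For every $c\in J$, the pair $(0,c)$ is live by (F2). We claim that $(n,c)$ is dead.

Otherwise (F1) gives $V_n(c_1)\ge\gamma\Delta T/2\ge2K$. Use the last rule in the proof of Lemma 3, with $\lambda=1/2$. A provider with cost $c_1$ stalls, and with probability $1/2$ the client stops at $0^n$ with loss at least $kn$. The shortfall is then at least $kn/2>B$, a contradiction.

**Step 2: break-even costs.** Let $\mathsf{Pass}$ be the rule that stops at the next success or at step $n$, whichever comes first. For $t\le n$, let $G_t(c)$ be the value of $0^t$ under it.

Under $\mathsf{Pass}$ the provider makes at most $1/p$ calls to H in expectation, so $G_t$ has slopes in $[-1/p,0]$. Also $G_t\ge G_{t+1}\ge0$, and $G_t(c)<K$ for $c\ge0$ by (9). For $t<n$, put
$$\delta_t=G_t(c_2)-G_{t+1}(c_2)+2/p .$$
Then
$$G_t-G_{t+1}\le\delta_t\ \text{ on }[-1,2],\qquad\sum_{t<n}\delta_t\le K+2n/p=O(T^{2/3}).$$

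For $t\le n$, define
$$\tilde V_t(c)=\inf_{u\ge0}\big[V_t(c-u)-\gamma Tu\big],\qquad z_t(c)=G_t(c)-\tilde V_t(c).$$
We have $V_t(c')\ge-\gamma Tc'$ for all real $c'$. For $c'<0$ this follows by always using H, since $n\le(1-\gamma)T$. Hence $\tilde V_t(c)\ge-\gamma Tc$.

By its definition, $\tilde V_t$ has difference quotients in $[-T,-\gamma T]$, and $\tilde V_{t+1}\le\tilde V_t\le V_t$. By (F1), $\tilde V_t(c)=V_t(c)$ whenever $(t,c)$ is live.

It follows that $z_t$ has difference quotients in $[\gamma T-1/p,\ T]$. Using $V_t(c_2)\le V_0(c_2)\le B$, we get
$$z_t(-1)\le K+1/p-\gamma T<0<\gamma T-B\le z_t(2).$$
So $z_t$ has a unique zero $y_t$, and it lies in $[-1,2]$.

On that interval $z_{t+1}\ge z_t-\delta_t$, which gives $y_{t+1}-y_t\le\delta_t/(\gamma T-1/p)$. The upward moves of $y_t$ therefore sum to $o(1)$, and
$$\sum_{t<n}(y_t-y_{t+1})^+\le4.\tag{10}$$

**Step 3: a typical cost.** Call $t$ a *jump* for $c$ if $z_{t+1}(c)>(1+p/4)z_t(c)>0$. We claim that some $c\in J$ satisfies:

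- (a) $|z_t(c)|=\Omega(T/n)$ for every $t\le n$;
- (b) $\sum_{t<n}\delta_t\big(|z_t(c)|^{-1}+|z_{t+1}(c)|^{-1}\big)\le p/8$;
- (c) there are at most $256/(p\Delta)$ jumps.

For (a), remove from $J$ all points within $\Delta/(16(n+1))$ of some $y_t$. This removes measure at most $\Delta/8$.

On the remaining set, each $1/|z_t|$ has integral $O(T^{-1}\log T)$. The sum in (b) thus has integral $O(T^{-1/3}\log T)$, so (b) fails on measure $o(1)$.

For (c), note that $(1+p/4)(\gamma-1/(pT))\ge1+p/8$ for large $T$. A jump therefore implies $c-y_{t+1}>(1+p/8)(c-y_t)>0$, that is,
$$0<c-y_t<\frac8p\,(y_t-y_{t+1}).$$
By (10), the number of jumps has integral at most $32/p$. So (c) fails on measure at most $\Delta/8$.

Since $J$ has length $\Delta/2$, the claim follows. Fix such a $c$ and drop it from the notation.

**Step 4: plans.** By Step 1, there is an $m<n$ such that $0,\dots,m$ are live and $m+1$ is dead. For $t\le m$ we have $z_t=G_t-V_t$, which is nonzero by (a). By (b), $z_t>0$ implies $z_{t+1}\ge z_t-\delta_t>0$. Hence there is a $j\in\{0,\dots,m+1\}$ with
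$$z_t<0\ \text{ for }t<j,\qquad z_t>0\ \text{ for }j\le t\le m .$$

A *plan at $t$* is an exit rule for the continuation from $0^t$. Its *value* is the value of $0^t$ under it. Its *harm* is the minimum of $\mathbb E[L_\tau^+\mid0^t]$ over optimal continuations. Mixing plans by a public coin averages both their values and their harms. By (F2), $\mathsf{Stay}$ at $m$ has harm at least $\eta T-1$.

Let $\langle X,Q\rangle$ be the plan that takes one more step, then follows $X$ after a success and $Q$ after a failure. Its harm is at least $1-p$ times that of $Q$. If
$$\operatorname{value}(X)-c/p<\operatorname{value}(Q),\tag{11}$$
then the null model is strictly optimal at that step, and $\langle X,Q\rangle$ has the same value and harm as $Q$.

Let $F_t$ be the value of $0^t1$ under $\mathsf{Stay}$. The provider can always call H at $0^t$, so $V_t\ge pF_t+(1-p)V_{t+1}-c$, and similarly under $\mathsf{Pass}$. Rearranging gives
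$$F_t-\frac cp\le V_{t+1}+\frac{V_t-V_{t+1}}p,\qquad w(0^t1)-\frac cp\le G_{t+1}+\frac{\delta_t}p.\tag{12}$$

We now construct plans $Q_m,\dots,Q_0$, and write $h_t$ for the harm of $Q_t$.

**Step 5: after the break-even point.** Suppose $j\le m$. For $j\le t\le m$, the plan $Q_t$ will have value
$$u_t=(V_t+G_t)/2=V_t+z_t/2=G_t-z_t/2 .$$
Let $Q_m$ mix $\mathsf{Stay}$ and $\mathsf{Pass}$ equally, so that $h_m\ge(\eta T-1)/2$. For $j\le t<m$ there are two cases.

*Suppose $t$ is not a jump.* Put
$$\lambda=\frac{z_t-2(G_t-G_{t+1})}{z_{t+1}},\qquad Q_t=\big\langle\mathsf{Stay},\ \lambda Q_{t+1}+(1-\lambda)\mathsf{Pass}\big\rangle .$$
We have $\lambda\ge0$ by (b), and $\lambda\le1$ because $z_{t+1}\ge z_t-(G_t-G_{t+1})$. The failure branch has value $G_{t+1}-\lambda z_{t+1}/2=u_t$. Moreover, by (b),
$$V_t-V_{t+1}=(z_{t+1}-z_t)+(G_t-G_{t+1})\le\frac p4z_t+\delta_t\le\frac{3p}8z_t .$$
By (12), $F_t-c/p\le V_t+3z_t/8<u_t$, so (11) holds. Thus $Q_t$ has value $u_t$, and $h_t\ge\lambda h_{t+1}$ gives
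$$\frac{h_t}{z_t}\ge\Big(1-\frac{2\delta_t}{z_t}\Big)\frac{h_{t+1}}{z_{t+1}} .$$

*Suppose $t$ is a jump.* Compared with $\mathsf{Stay}$, the plan $Q'=\langle\mathsf{Stay},Q_{t+1}\rangle$ raises the value of the failure branch by $z_{t+1}/2$. Its value $v$ therefore lies in $[V_t,\ V_t+z_{t+1}/2]$. We obtain $Q_t$, with value $u_t$, as follows.

- If $v\ge u_t$, mix $Q'$ with $\mathsf{Stay}$. The weight on $Q'$ is $z_t/(2(v-V_t))\ge z_t/z_{t+1}$.
- If $v<u_t$, mix $Q'$ with $\mathsf{Pass}$. The weight on $Q'$ is $z_t/(2(G_t-v))\ge1/2$.

Since $z_t<z_{t+1}$, in both cases
$$\frac{h_t}{z_t}\ge\frac{1-p}2\cdot\frac{h_{t+1}}{z_{t+1}} .$$

By (b) and (c), the product of all these factors is bounded below by a positive constant. Using (a) and $z_m\le G_m<K$, we conclude that
$$h_j=\Omega\big(h_mz_j/z_m\big)=\Omega\big(T^2/(nK)\big).$$
If $j=0$, then $Q_0$ is the required exit rule.

**Step 6: before the break-even point.** Suppose $j\ge1$. For $t<j$, the plan $Q_t$ will have value at least $G_t$.

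If $j\le m$, set $Q_{j-1}=\langle\mathsf{Stay},Q_j\rangle$. If $j=m+1$, set $Q_{j-1}=\mathsf{Stay}$. In both cases the value is at least $V_{j-1}>G_{j-1}$, and
$$h_{j-1}=\Omega\big(\min\{T,\ T^2/(nK)\}\big).$$

For $t\le j-2$, let $\mathsf{Stop}$ denote immediate exit and put
$$\lambda_t=\frac{2\delta_t}{p\,|z_{t+1}|},\qquad Q_t=\big\langle\mathsf{Stop},\ (1-\lambda_t)Q_{t+1}+\lambda_t\mathsf{Stay}\big\rangle .$$
By (b), $\sum_t\lambda_t\le1/4$. Since $V_{t+1}=G_{t+1}+|z_{t+1}|$, the failure branch has value at least $G_{t+1}+2\delta_t/p$. This is at least $G_t$, and by (12) it satisfies (11). Hence $Q_t$ has value at least $G_t$ and $h_t\ge(1-\lambda_t)h_{t+1}$.

It follows that $h_0\ge\frac34h_{j-1}$. So $Q_0\in\mathcal T_T$ has shortfall $\Omega(\min\{T,T^2/(nK)\})$ under every best response at cost $c$. ∎

### C.4 Proof of Theorem 5

Write $B(T)=\mathrm{Reg}_T(w)$, and suppose that $\sum_j2^{-j}B(2^j)<\infty$. We show that the payments $w(0^i1)$ are bounded.

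Fix the cost $c_2$. Let $\mathsf{Pass}_t$ stop at the first success or at step $t$, and let $W(T)$ be the provider's largest utility under any $\mathsf{Pass}_t$ with $1\le t\le T$. Then $W$ is nondecreasing. Also $W(T)\ge w(0^i)$ for $1\le i\le T$, and $W(T)\ge p\,w(0^i1)-c_2$ for $i<T$. So every payment under these rules is at most $(1+W(T))/p$.

Suppose $W(2T)>W(T)$. Then $W(2T)$ is attained under $\mathsf{Pass}_t$ for some $t\in(T,2T]$. Take a best response to this rule with regret at most $B(2T)$. It has $N\le1/p$, and $N_0\le B(2T)/k$ by (2). By Markov's inequality,
$$\mathbb P(\tau>T)\le\beta_T:=\frac{B(2T)/k+1/p}{T}.$$

Now use the same router under $\mathsf{Pass}_T$. Its costs do not increase, and its payment changes only on $\{\tau>T\}$. Therefore
$$1+W(T)\ge\big(1-\beta_T/p\big)\big(1+W(2T)\big).$$
This inequality also holds when $W(2T)=W(T)$.

Since $\sum_j\beta_{2^j}<\infty$, the function $W$ is bounded, and hence so are the payments $w(0^i1)$. Lemma 3 then applies with a constant $K$ and gives $B(T)=\Omega(T)$. This contradicts the convergence of the sum. ∎
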